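\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Bootstrap Anderson--Rubin Test for Any Number of Instruments\\ and Proportionally Many Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lim, Wang and Zhang construct a bootstrap Anderson--Rubin test that is valid for any number of instruments, provided that the leverage of the controls vanishes. They ask whether any resampling method remains valid when the number of controls is proportional to the sample size. We answer this question by recalibrating the wild bootstrap for their statistic. Under heteroskedasticity, the new test has exact asymptotic size for arbitrary controls with leverage at most $1/2-\delta$, and for Gaussian controls whose number is any fixed fraction of the sample size. The number of instruments may be fixed or exceed the sample size, and the null limit may be weighted chi-squared, normal, or a sum of the two. The moment requirement falls from more than twelve moments to more than four, and local power is the same as with known error variances. The constant $1/2$ is sharp: at leverage $1/2-1/n$, the null distribution need not be consistently estimable by any method.
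\end{abstract}

\section{Introduction}

Instrumental variable (IV) regressions with many instruments usually have many controls as well. In judge designs, for example, assignment is random only within court-by-period cells, so each cell needs its own fixed effect. When the cells are small, the number of controls $d_w$ is a sizable fraction of the sample size $n$. The number of instruments $K$ may be anything from one to more than $n$.

Lim, Wang and Zhang (2024), henceforth LWZ, remove the need to decide whether $K$ is small or large. Their main result (Theorem 4.2) is that a ridge-regularized Anderson--Rubin (AR) test with multiplier bootstrap critical values has exact asymptotic size for every $K$. It requires the largest leverage of the controls to vanish, so that $d_w=o(n)$. In the discussion of their Assumption 1, they leave open whether a valid resampling method exists when $d_w$ is proportional to $n$, and whether one can be valid uniformly in both dimensions. Anatolyev and S{\o}lvsten (2023) raise the corresponding question for tests of many linear restrictions.

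This paper gives such a method. First, we keep the LWZ statistic, change its bootstrap, and prove exact asymptotic size for any $K$ with proportionally many controls (Theorem \ref{thm:size}). The controls may be arbitrary with leverage at most $1/2-\delta$, or Gaussian with $d_w/n\to\gamma\in(0,1)$. The LWZ bootstrap can over-reject in this range. Second, our assumptions are implied by those of LWZ and are weaker in two further respects: we need more than four moments instead of more than twelve, and the largest influence of an observation may vanish arbitrarily slowly. Third, we show that the variance of the statistic can be estimated consistently by a quartic polynomial in the residuals, on every such design and without restricting the coefficients on the controls. This rests on a localization theorem (Theorem \ref{thm:loc}), which is our main technical result. Fourth, the test has the same local power as the one that uses the true error variances. Fifth, we show that the leverage threshold $1/2$ cannot be improved for consistent estimation of the null distribution.

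The results are theoretical, and we report no simulations. In its general form the procedure solves a linear program with $O(n^4)$ variables, although a closed form is available when the leverage is at most $0.12$. Our error bound involves the value of this program. The value can be computed from the design and we prove that it vanishes, but our general proof gives no rate for it.

\textbf{Relation to the literature:} Jackknife AR tests with normal critical values were developed by Crudu, Mellace and S\'andor (2021) and Mikusheva and Sun (2022), and with ridge regularization by Dov\`i, Kock and Mavroeidis (2024). The centering for many controls used by LWZ and here is that of Chao, Swanson and Woutersen (2023) and Mikusheva and Sun (2024); Cai, Li and Guo (2026) use a similar correction, with normal critical values, to test for peer effects. It relies on the unbiased variance estimators of Hartley, Rao and Kiefer (1969). Our condition on the controls is the one under which Cattaneo, Jansson and Newey (2018) use these estimators for a fixed number of coefficients.

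Standard bootstraps fail when the number of regressors is proportional to $n$ (El Karoui and Purdom, 2018). Valid versions exist for homoskedastic errors (Richard, 2014; Wang and Kaffo, 2016). Under heteroskedasticity, the closest result is that of Li (2025), who rescales the wild bootstrap for the $t$-statistic of one coefficient and lists many instruments as an open direction. A common rescaling suffices there because the limit is normal. Here the bootstrap has to reproduce an unknown number of dominant eigenvalues as well as the total variance.

Among analytical methods, Anatolyev and S{\o}lvsten (2023) allow proportionally many regressors and either few or many restrictions. Their test is exact when the design keeps full rank after any three observations are deleted, and may be conservative otherwise. Koles\'ar, Min, Wang and Zhang (2026) extend this leave-three-out approach to clustered data with a normal limit. Both papers need $K+d_w<n$, and neither treats a limit that has both a chi-squared and a normal part. Kline, Saggio and S{\o}lvsten (2020) treat such limits, given the number of dominant eigenvalues. Leave-out methods allow some designs with leverage above $1/2$ that we exclude, whereas we allow designs, such as fixed effects for groups of three, in which leaving three out is impossible. To our knowledge, no earlier test has been shown to have exact size with proportionally many controls simultaneously for all $K$ and all three types of limit.

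Several of our tools are borrowed. The Gaussian approximation is an application of Mossel, O'Donnell and Oleszkiewicz (2010). Simulating a quadratic form from estimated eigenvalues is a known device (e.g., Gretton et al., 2009), and so is choosing an estimator by a convex program that bounds its worst-case bias (e.g., Donoho, 1994). The proof of Theorem \ref{thm:loc} passes to a limit along an ultrafilter and projects onto a structured subspace, in the spirit of Elek and Szegedy (2012).

\textbf{Structure of the paper:} Section \ref{sec:setup} defines the test. Sections \ref{sec:stat} and \ref{sec:boot} approximate the statistic and its bootstrap version, and establish size. Section \ref{sec:power} treats power and Section \ref{sec:sharp} the leverage threshold. Proofs are in the Appendix.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and use $\circ$ for the entrywise product. For a matrix $B$, $|B|$ is its entrywise absolute value, $\|B\|_{op}$ and $\|B\|_F$ are its operator and Frobenius norms, $\|B\|_\infty=\max_i\sum_j|B_{ij}|$, and $\|B\|_1=\sum_{i,j}|B_{ij}|$. The entrywise inner product of two arrays is $\langle\cdot,\cdot\rangle$, and $\|x\|$ is the Euclidean norm. The variables $g_0,g_1,\dots$ are i.i.d.\ standard normal, and $\mathcal D$ denotes the data.

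\section{Setup and Testing Procedure}\label{sec:setup}

\subsection{Setup}

As in LWZ, the model is
\begin{equation}
\widetilde Y=\widetilde X\beta+W\Gamma+\widetilde e,\qquad \widetilde X=\widetilde\Pi+\widetilde v,
\end{equation}
with $\widetilde Y,\widetilde X\in\mathbb R^n$. The controls $W\in\mathbb R^{n\times d_w}$, the instruments $\widetilde Z\in\mathbb R^{n\times K}$ and the first stage $\widetilde\Pi$ are nonrandom. We test $\beta=\beta_0$. Let $P_W$ be the projection onto the columns of $W$, and put $M=I_n-P_W$, $Z=M\widetilde Z$ and $\Delta=\beta-\beta_0$. The restricted residuals are
\[
e=M(\widetilde Y-\widetilde X\beta_0)=\mu+M\eps,\qquad \mu=\Delta M\widetilde\Pi,\qquad \eps=\widetilde e+\Delta\widetilde v.
\]
Let $\sigma_i^2=\E\eps_i^2$ and $\sigma^2=(\sigma_1^2,\dots,\sigma_n^2)^\top$. Under the null, $\mu=0$ and $\eps=\widetilde e$.

\subsection{Test Statistic}

Define $H=M\circ M$, $\kappa=H^{-1}$ and $\hat\sigma^2=\kappa(e\circ e)$, so that $\E\hat\sigma^2=\sigma^2$ under the null. Let $P_\lambda=Z(Z^\top Z+\lambda I_K)^{-1}Z^\top$, and let the vector $p$ be its diagonal. The penalty $\lambda\ge0$ may be any function of $(\widetilde Z,W)$ for which the inverse exists. The statistic is
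\begin{equation}\label{eq:Qhat}
\widehat Q=\frac{e^\top P_\lambda e-p^\top\hat\sigma^2}{\sqrt R}=e^\top Ae,\qquad A=\frac{P_\lambda-M\diag(\kappa p)M}{\sqrt R},
\end{equation}
where $R=\|P_\lambda-M\diag(\kappa p)M\|_F^2$. The diagonal of $M\diag(x)M$ is $Hx$, and therefore
\begin{equation}\label{eq:A}
A=A^\top=MAM,\qquad A_{ii}=0\ \text{ for all } i,\qquad \|A\|_F=1.
\end{equation}
In particular $\widehat Q=(\mu+\eps)^\top A(\mu+\eps)$. The largest influence of an observation is
\[
\rho_n=\max_{i\in[n]}\sum_{j\in[n]}A_{ij}^2 .
\]

\begin{rem}\label{rem:same}
Up to normalization, \eqref{eq:Qhat} is the LWZ statistic. Their numerator is $e^\top P_\lambda e-p^\top(e\circ e)-a^\top\hat\sigma^2$, where $a_i=2p_iP_{W,ii}-\sum_jP_{W,ij}^2p_j$. Since $a=(I_n-H)p$, we have $p+\kappa a=\kappa p$, and the two numerators coincide.
\end{rem}

\subsection{Bootstrap Critical Value}

The null variance of $\widehat Q$ is $2V$, where $V=V(\sigma^2)$ and $V(s)=s^\top(A\circ A)s$. We first estimate $V$, and then choose bootstrap variances that reproduce both this estimate and the dominant eigenvalues.

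\emph{Estimating the variance.} For an array $T=(T_{ijkl})_{i,j,k,l\in[n]}$ that is symmetric in its four indices, let
\[
f_T(x)=\sum_{i,j,k,l}T_{ijkl}x_ix_jx_kx_l,\qquad
\mathcal E(T)_{ab}=3\sum_{i,j,k,l}T_{ijkl}M_{ai}M_{aj}M_{bk}M_{bl}.
\]
For independent centered errors,
\begin{equation}\label{eq:mean}
\E f_T(M\eps)=\sum_{a\ne b}\mathcal E(T)_{ab}\sigma_a^2\sigma_b^2+\frac13\sum_a\mathcal E(T)_{aa}\E\eps_a^4 .
\end{equation}
Thus $\|\mathcal E(T)-A\circ A\|_1$ controls the bias of $f_T(e)$ for $V$. To control its dispersion, put $t_i=\sum_{j,k,l}|T_{ijkl}|$ and
\[
\mathcal T(L)=\Big\{T\text{ symmetric}:\ \sum_it_i\le L,\ \ \max_it_i\le L\rho_n\Big\}.
\]
With $L_n=\|\kappa\|_\infty^2\{1+\log(1/\rho_n)\}$, solve the linear program
\begin{equation}\label{eq:LP}
T_n\in\argmin_{T\in\mathcal T(L_n)}\|\mathcal E(T)-A\circ A\|_1,\qquad \nu_n=\|\mathcal E(T_n)-A\circ A\|_1 .
\end{equation}
It involves only the design, so one solution serves every $\beta_0$. Our estimator is
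\[
\widehat V=\min\big\{\max(f_{T_n}(e),0),\ \overline V\big\},\qquad \overline V=\sum_{i,j}\frac{A_{ij}^2e_i^2e_j^2}{M_{ii}^2M_{jj}^2}.
\]
The cap $\overline V$ keeps the critical value bounded under distant alternatives.

\emph{The calibrated wild bootstrap.} Let $S=(A^2)^{1/2}$ and $\Omega(x)=S^{1/2}\diag(x)S^{1/2}$. Choose, measurably,\footnote{The minimum is attained. For $s\ge0$ we have $\|\Omega(s)\|_{op}\ge s_iS_{ii}$, and coordinates with $S_{ii}=0$ do not enter the criterion.}
\begin{equation}\label{eq:shat}
\hat s\in\argmin_{s\in[0,\infty)^n}\Big\{\|\Omega(s-\hat\sigma^2)\|_{op}+\big|V(s)^{1/2}-\widehat V^{1/2}\big|\Big\}.
\end{equation}
Draw i.i.d.\ standard normal $\eta_0,\dots,\eta_n$ independently of the data, set $\widetilde Y_i^*=\widetilde X_i\beta_0+\hat s_i^{1/2}\eta_i$, and recompute \eqref{eq:Qhat}. This gives
\begin{equation}\label{eq:wild}
\widehat Q^*=\sum_{i\ne j}A_{ij}(\hat s_i\hat s_j)^{1/2}\eta_i\eta_j .
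\end{equation}

\emph{A spectral version.} Problem \eqref{eq:shat} is not convex, and the following version avoids it. Let $J=\sgn(A)$ in the spectral sense, so that $A=S^{1/2}JS^{1/2}$. Let $\widehat\Omega$ be $\Omega(\hat\sigma^2)$ with its negative eigenvalues replaced by zero, and let $\hat\omega_1\ge\dots\ge\hat\omega_n$ be the eigenvalues of $\widehat\Omega^{1/2}J\widehat\Omega^{1/2}$. Put $\tilde\omega_k=\sgn(\hat\omega_k)(|\hat\omega_k|-\hat t)_+$, where $\hat t\ge0$ is the smallest threshold for which $\sum_k\tilde\omega_k^2\le\widehat V$. Then take
\begin{equation}\label{eq:spec}
\widehat Q^*=\sum_{k\in[n]}\tilde\omega_k(\eta_k^2-1)+\Big(2\widehat V-2\sum_{k\in[n]}\tilde\omega_k^2\Big)^{1/2}\eta_0 .
\end{equation}

All our results hold for both \eqref{eq:wild} and \eqref{eq:spec}. The test rejects when $\widehat Q>\widehat{\mathcal C}^*_\alpha$, where $\widehat{\mathcal C}^*_\alpha$ is the $(1-\alpha)$ quantile of $\widehat Q^*$ given $\mathcal D$.

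\begin{rem}
Some recalibration is necessary. Take fixed effects for groups of four, standard normal errors, and one instrument $z_i=\pm n^{-1/2}$ with two of each sign in every group. Then $\widehat Q\rightsquigarrow\chi^2_1-1$ under the null. The LWZ bootstrap statistic equals $(\sum_iz_i\eta_ie_i)^2-n^{-1}\sum_i\eta_i^2e_i^2+o_P(1)$. Since $n^{-1}\sum_ie_i^2\to3/4$, its conditional limit is $\frac34(\chi_1^2-1)$. Their nominal $5\%$ test therefore has limiting rejection probability $\Pb(\chi_1^2>3.131)\approx7.7\%$.
\end{rem}

\section{Strong Approximation of the Test Statistic}\label{sec:stat}

This section states our conditions and replaces the errors in $\widehat Q$ by Gaussian ones. All quantities may vary with $n$, except for the constants in the following assumption.

\begin{ass}\label{ass}
\begin{enumerate}
\item The errors $\eps_1,\dots,\eps_n$ are independent with mean zero.
\item For constants $q\in(4,8]$ and $\underline c,\bar c\in(0,\infty)$, we have $\sigma_i^2\ge\underline c$ and $\E|\eps_i|^q\le\bar c$ for all $i$.
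\item The matrix $H$ is invertible and $\|\kappa\|_\infty\le C_\kappa$ for a constant $C_\kappa$.
\item $R>0$ and $\rho_n\to0$.
\end{enumerate}
\end{ass}

From now on, $C$ denotes a constant that depends only on $(q,\underline c,\bar c,C_\kappa)$ and may change between occurrences.

Assumption \ref{ass}.3 is the only condition on the controls alone. The $i$th row of $H$ has diagonal entry $M_{ii}^2$ and sum $M_{ii}$. Hence, as Cattaneo, Jansson and Newey (2018) observe, the bound of Varah (1975) for diagonally dominant matrices gives
\begin{equation}\label{eq:varah}
\|\kappa\|_\infty\le\frac1{(1-h)(1-2h)}\qquad\text{whenever }\max_iP_{W,ii}\le h<\tfrac12 .
\end{equation}
The assumption also allows much larger leverage. By Lemma \ref{lem:gauss}, it holds with probability tending to one for Gaussian controls whenever $d_w/n\to\gamma\in(0,1)$.

Assumption \ref{ass}.4 is mild. We have $\sum_jP_{\lambda,ij}^2\le p_i\le1$ and $\|M\diag(\kappa p)M\|_{op}\le C_\kappa\max_ip_i$, so
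\begin{equation}\label{eq:rhoR}
\rho_n\le(1+C_\kappa)^2\max_ip_i/R.
\end{equation}
Thus $\rho_n\to0$ if $R\to\infty$, and also if $R$ is bounded away from zero and $\max_ip_i\to0$.

\begin{rem}
Under the null, Assumption 1 of LWZ implies ours. Parts 1 and 2 are immediate, and part 3 follows from \eqref{eq:varah}. For part 4, let $\Xi_\lambda$ be their bootstrap matrix, $R_\lambda=\|\Xi_\lambda\|_F^2$, and $a$ as in Remark \ref{rem:same}. Then $\Xi_\lambda-\sqrt RA$ is the off-diagonal part of $M\diag(\kappa a)M$. Its squared Frobenius norm is at most
\[
a^\top\kappa a\le4C_\kappa\max_ip_i^2\sum_iP_{W,ii}^2,
\]
which is $o(R_\lambda)$ by their Assumption 1.5. That assumption also makes the row norms of $\Xi_\lambda/\sqrt{R_\lambda}$ vanish, so $\rho_n\to0$.
\end{rem}

Define
\[
Q=\sum_{i\neq j}A_{ij}(\mu_i+\sigma_ig_i)(\mu_j+\sigma_jg_j),\qquad Q_0=\sum_{i\ne j}A_{ij}\sigma_i\sigma_jg_ig_j,\qquad
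\vartheta_n=\rho_n\Big\{1+\sum_i(\mu_i^2+\mu_i^4)\Big\}.
\]
Under the null, $Q=Q_0$ and $\vartheta_n=\rho_n$.

\begin{thm}\label{thm:stat}
Under Assumption \ref{ass}, $\ \sup_y|\Pb(\widehat Q\le y)-\Pb(Q\le y)|\le C\vartheta_n^{1/16}$.
\end{thm}

\begin{rem}
Given \eqref{eq:A}, this follows directly from a known invariance principle, and the controls play no role in it. The difficulty of the proportional regime lies entirely in estimating the law of $Q_0$.
\end{rem}

\section{Strong Approximation of the Bootstrap Statistic}\label{sec:boot}

There are two obvious estimators of $V$ under the null. The first, $\widehat Q^2/2$, is unbiased but does not concentrate. The second, $V(\hat\sigma^2)$, concentrates but has bias $\sum_{i,j}A_{ij}^2\operatorname{Cov}(\hat\sigma_i^2,\hat\sigma_j^2)$. This bias need not vanish when the instruments and the controls link the same observations. The next theorem shows that a single quartic can be both nearly unbiased and concentrated. It is a deterministic statement, uniform in the dimension.

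\begin{thm}\label{thm:loc}
For each $C_\kappa$ there is a function $\psi$, with $\psi(L)\to0$ as $L\to\infty$, for which the following holds. For every $n$, every $n\times n$ orthogonal projection $M$ with $\|(M\circ M)^{-1}\|_\infty\le C_\kappa$, every $A$ satisfying \eqref{eq:A}, and every $L\geq1$,
\[
\min_{T\in\mathcal T(L)}\|\mathcal E(T)-A\circ A\|_1\le\psi(L).
\]
In particular, $\nu_n\to0$ under Assumption \ref{ass}.
\end{thm}

\begin{rem}
The theorem cannot be proved by inverting $\mathcal E$. For a group of three with a fixed effect, the residuals span a plane. The quartics in these residuals form a space of dimension five, whereas the group contributes six unknown moments to \eqref{eq:mean}. The proof uses the constraint $A=MAM$ to show that the directions which cannot be estimated do not matter for $V$.
\end{rem}

Let $\zeta=(q-4)/64$ and $r_n=\nu_n+L_n\vartheta_n^\zeta$. We have not tried to optimize the exponents below.

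\begin{thm}\label{thm:boot}
Under Assumption \ref{ass}, whether or not the null holds,
\[
\E\sup_y\big|\Pb(\widehat Q^*\le y\mid\mathcal D)-\Pb(Q_0\le y)\big|\le Cr_n^{1/20}.
\]
\end{thm}

The three preceding theorems give our main result.

\begin{thm}\label{thm:size}
Let $\beta=\beta_0$ and let Assumption \ref{ass} hold. Then $r_n\to0$,
\[
\sup_y\big|\Pb(\widehat Q^*\le y\mid\mathcal D)-\Pb(\widehat Q\le y)\big|=o_P(1),
\qquad\text{and}\qquad
\sup_{\alpha\in(0,1)}\big|\Pb(\widehat Q>\widehat{\mathcal C}^*_\alpha)-\alpha\big|\le Cr_n^{1/21}.
\]
\end{thm}

\begin{rem}
By Theorem \ref{thm:loc}, under the null $r_n$ is bounded by a function of $(\rho_n,q,C_\kappa)$ alone. The convergence is therefore uniform in $K$, $d_w$, $\lambda$, $\Gamma$ and the strength of the instruments. No condition is placed on the eigenvalues of $A$, so all three limiting regimes of LWZ are covered.
\end{rem}

\begin{rem}
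The proof of Theorem \ref{thm:boot} applies to any nonrandom $T_n\in\mathcal T(L_n)$, with $\nu_n$ its discrepancy in \eqref{eq:LP}. For moderate leverage there is an explicit choice. Let $G_k=M\diag(\kappa_{k1},\dots,\kappa_{kn})M$, which has $(G_k)_{aa}=1\{a=k\}$ and $\|G_k\|_F^2=\kappa_{kk}$. For symmetric $F$ with zero diagonal, the array of the quartic $\sum_{k,l}F_{kl}\hat\sigma_k^2\hat\sigma_l^2$ satisfies
\[
\mathcal E(T)=F+\mathcal KF,\qquad \mathcal KF=2\sum_{k,l}F_{kl}\,G_k\circ G_l .
\]
The matrix $\mathcal KF$ again has zero diagonal. By Cauchy--Schwarz, $\|\mathcal KF\|_1\le\theta\|F\|_1$ with $\theta=2(\max_k\kappa_{kk}-1)$. Also $\|\mathcal KF\|_\infty\le2\|\kappa\|_\infty^2\|F\|_\infty$, because $\sum_k(G_k^2)_{aa}\le\|\kappa\|_\infty^2$. Take $F=\sum_{r=0}^m(-\mathcal K)^r(A\circ A)$, where $m$ is the largest integer with $\sum_{r=0}^m(2\|\kappa\|_\infty^2)^r\le1+\log(1/\rho_n)$. Its array lies in $\mathcal T(L_n)$ and has discrepancy at most $\theta^{m+1}$. By \eqref{eq:varah}, $\theta\le0.991$ when the leverage is at most $0.12$. In that range, version \eqref{eq:spec} needs no optimization.
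\end{rem}

\section{Asymptotic Power}\label{sec:power}

Fix $\alpha\in(0,1)$, and let $\mathcal C_\alpha$ be the $(1-\alpha)$ quantile of $Q_0$. It is the critical value one would use if $\sigma^2$ were known.

\begin{thm}\label{thm:power}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item If $\sum_i(\mu_i^2+\mu_i^4)=O(\rho_n^{-c})$ for some $c<1$, then $\widehat{\mathcal C}_\alpha^*-\mathcal C_\alpha=o_P(1)$ and
\[
\Pb(\widehat Q>\widehat{\mathcal C}^*_\alpha)-\Pb(Q>\mathcal C_\alpha)\to0 .
\]
\item If $\max_i|\mu_i|=O(1)$ and $\mu^\top A\mu/(1+\|A\mu\|)\to\infty$, then $\Pb(\widehat Q>\widehat{\mathcal C}^*_\alpha)\to1$.
\end{enumerate}
\end{thm}

\begin{rem}
The local alternatives in Section 5 of LWZ have bounded $\mu_i$ and $\|\mu\|^2=O(\sqrt R)$. By \eqref{eq:rhoR}, they satisfy the condition of part 1 with $c=1/2$. Estimating the null distribution thus costs no local power, even with proportionally many controls.
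\end{rem}

\section{Sharpness of the Leverage Threshold}\label{sec:sharp}

Theorem \ref{thm:size} covers all controls with leverage at most $1/2-\delta$. The statistic remains well defined as long as the leverage is below $1/2$, but the next theorem shows that bootstrap consistency does not extend that far. Let $F_n$ be the null distribution function of $\widehat Q$.

\begin{thm}\label{thm:sharp}
There are a constant $c>0$ and, for each even $n\ge4$, a design with $K=2$, $P_{W,ii}=1/2-1/n$ for all $i$, and $\rho_n=1/n$, with the following property. For all large even $n$ and every estimator $\widehat F_n$ based on the full data,
\[
\sup\ \Pb\Big(\sup_y|\widehat F_n(y)-F_n(y)|\ge c\Big)\ge c ,
\]
where the outer supremum is over null models with arbitrary $\Gamma$ and independent normal errors with variances in $[1/2,3/2]$.
\end{thm}

These models satisfy all of Assumption \ref{ass} except the bound on $\|\kappa\|_\infty$. The theorem concerns estimation of the null distribution, and it does not rule out conservative tests.

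\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anatolyev, S. and M. S{\o}lvsten (2023). Testing many restrictions under heteroskedasticity. \emph{Journal of Econometrics} 236, 105473.

Bhatia, R. (1997). \emph{Matrix Analysis}. Springer.

Cai, L., W. Li and X. Guo (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

Carbery, A. and J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Mathematical Research Letters} 8, 233--248.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

Chao, J. C., N. R. Swanson and T. Woutersen (2023). Jackknife estimation of a cluster-sample IV regression model with many weak instruments. \emph{Journal of Econometrics} 235, 1747--1769.

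Crudu, F., G. Mellace and Z. S\'andor (2021). Inference in instrumental variable models with heteroskedasticity and many instruments. \emph{Econometric Theory} 37, 281--310.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22, 238--270.

Dov\`i, M.-S., A. B. Kock and S. Mavroeidis (2024). A ridge-regularized jackknifed Anderson--Rubin test. \emph{Journal of Business \& Economic Statistics} 42, 1083--1094.

El Karoui, N. and E. Purdom (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{Journal of Machine Learning Research} 19.

Elek, G. and B. Szegedy (2012). A measure-theoretic approach to the theory of dense hypergraphs. \emph{Advances in Mathematics} 231, 1731--1772.

Gretton, A., K. Fukumizu, Z. Harchaoui and B. K. Sriperumbudur (2009). A fast, consistent kernel two-sample test. \emph{Advances in Neural Information Processing Systems} 22.

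Hartley, H. O., J. N. K. Rao and G. Kiefer (1969). Variance estimation with one unit per stratum. \emph{Journal of the American Statistical Association} 64, 841--851.

Kline, P., R. Saggio and M. S{\o}lvsten (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

Koles\'ar, M., P. Min, W. Wang and Y. Zhang (2026). Cluster-robust inference for quadratic forms. arXiv:2602.13537.

Li, W. (2025). Wild bootstrap inference for linear regressions with many covariates. arXiv:2506.20972.

Lim, D., W. Wang and Y. Zhang (2024). A dimension-agnostic bootstrap Anderson--Rubin test for instrumental variable regressions. arXiv:2412.01603, version of September 2026.

Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Review of Economic Studies} 89, 2663--2686.

Mikusheva, A. and L. Sun (2024). Weak identification with many instruments. \emph{Econometrics Journal} 27, C1--C28.

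Mossel, E., R. O'Donnell and K. Oleszkiewicz (2010). Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171, 295--341.

Richard, P. (2014). Bootstrap tests in linear models with many regressors. Working Paper 14-06, Universit\'e de Sherbrooke.

Varah, J. M. (1975). A lower bound for the smallest singular value of a matrix. \emph{Linear Algebra and its Applications} 11, 3--5.

Wang, W. and M. Kaffo (2016). Bootstrap inference for instrumental variable models with many weak instruments. \emph{Journal of Econometrics} 192, 231--268.

\endgroup

\newpage
\appendix
\noindent{\huge\textbf{Appendix}}

\medskip\noindent
We use the following facts without comment. The rows of $M$ have Euclidean norm at most one, so $\sum_a|M_{ai}M_{aj}|\le1$ and $\|H\|_\infty\le1$. For symmetric $B$, $\|B\|_{op}\le\|B\|_\infty$. Hence $\|\kappa\|_{op}\le C_\kappa$, $M_{ii}^2\ge1/C_\kappa$ and $L_n\ge1$. Finally, $\underline c^2\le V\le C$.

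\section{Proof of Theorem \ref{thm:stat}}

Theorem 2.1 of Mossel, O'Donnell and Oleszkiewicz (2010) states the following. Let $x_1,\dots,x_n$ be independent with mean zero, variance one and $\E|x_i|^3\le m_3$. Let $f(x)=\sum_Ic_I\prod_{i\in I}x_i$ have degree $d$, with $\sum_{I\ne\emptyset}c_I^2=1$ and $\sum_{I\ni i}c_I^2\le\tau$ for all $i$. Then the Kolmogorov distance between $f(x)$ and $f(g)$ is at most a universal constant times $d\,m_3^{1/3}\tau^{1/(8d)}$.

By \eqref{eq:A}, $\widehat Q$ is a multilinear polynomial of degree two in $x_i=\eps_i/\sigma_i$, with variance at least $2\underline c^2$. The squared coefficients of the terms containing $x_i$ sum to
\[
4\sigma_i^2(A\mu)_i^2+4\sigma_i^2\sum_jA_{ij}^2\sigma_j^2\le C\rho_n(\|\mu\|^2+1)\le C\vartheta_n .
\]
Dividing $\widehat Q$ by its standard deviation and applying the cited theorem gives the result. \qed

\section{Proof of Theorem \ref{thm:loc}}

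Let $\psi(L)$ be the supremum of the minimum over all admissible $(n,M,A)$. It is nonincreasing and at most one. Suppose that it does not tend to zero. Then there is a sequence of instances $(n,M,A,L)$ with $L\to\infty$ along which the minimum is at least some $c_0>0$. We suppress the index of this sequence and write $\rho$ for $\rho_n$.

Steps 1 and 2 produce matrices $B$ for which $\langle B,A\circ A\rangle$ is bounded away from zero. Steps 3 to 5 show that this is impossible.

\medskip\noindent\textbf{Step 1: Duality.}
For a symmetric matrix $B$, define the symmetric array
\begin{equation}\label{eq:Psi}
\Psi(B)_{ijkl}=\sum_{a,b}B_{ab}\big(M_{ai}M_{aj}M_{bk}M_{bl}+M_{ai}M_{ak}M_{bj}M_{bl}+M_{ai}M_{al}M_{bj}M_{bk}\big).
\end{equation}
Then $\langle B,\mathcal E(T)\rangle=\langle\Psi(B),T\rangle$ for symmetric $T$. The set $\mathcal T(L)=L\mathcal T(1)$ is convex and compact. By the minimax theorem, there is a symmetric $B$ with $\max_{a,b}|B_{ab}|\le1$ such that
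\[
\langle B,A\circ A\rangle-L\max_{T\in\mathcal T(1)}\langle\Psi(B),T\rangle\ge c_0 .
\]
The first term is at most one and the maximum is nonnegative. So the first term is at least $c_0$ and the maximum is at most $1/L$.

Call a nonnegative array $U$, of order two or four, \emph{spread} if its entries sum to at most one and, whenever one index is held fixed, the sum over the other indices is at most $\rho$. Define the seminorm
\[
[F]=\sup\{\langle|F|,U\rangle:U\text{ spread}\}.
\]
If $U$ is spread of order four, so is its average $\bar U$ over permutations of the four indices. Multiplying $\bar U$ entrywise by the signs of $\Psi(B)$ gives an element $T$ of $\mathcal T(1)$ with $\langle\Psi(B),T\rangle=\langle|\Psi(B)|,U\rangle$. Therefore
\begin{equation}\label{eq:dual}
\langle B,A\circ A\rangle\ge c_0,\qquad [\Psi(B)]\le1/L\to0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Reduction to bounded row sums.}
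For symmetric $F$, put
\[
\Phi(F)_{ik}=\sum_{a,b}F_{ab}M_{ai}M_{ak}M_{bi}M_{bk},\qquad \mathcal JF=-2\kappa\Phi(F)\kappa .
\]
We claim that
\begin{equation}\label{eq:semi}
|\langle F,A\circ A\rangle|\le[F],\qquad[\kappa F\kappa]\le C_\kappa^2[F],\qquad[\Psi(F)]\le3[F],\qquad[\Phi(F)]\le[F].
\end{equation}
The first inequality holds because $A\circ A$ is spread. The second holds because $|\kappa|U|\kappa|/C_\kappa^2$ is spread whenever $U$ is. For the third, let $U$ be spread and set $U'_{ab}=\sum_{i,j,k,l}U_{ijkl}|M_{ai}M_{aj}M_{bk}M_{bl}|$. Its entries sum to at most one, and
\[
\sum_bU'_{ab}\le\sum_{i,j,k,l}U_{ijkl}\frac{M_{ai}^2+M_{aj}^2}2\le\rho .
\]
Column sums are bounded in the same way, so $U'$ is spread. The same argument applies to the other two products in \eqref{eq:Psi} and to $\Phi$. This proves \eqref{eq:semi}.

The matrix $HBH+2\Phi(B)$ has entries $\Psi(B)_{iikk}$, so its seminorm is at most $[\Psi(B)]$. Multiplying it by $\kappa$ on both sides gives $B-\mathcal JB$. By \eqref{eq:dual} and \eqref{eq:semi}, $[B-\mathcal JB]\to0$, and therefore
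\begin{equation}\label{eq:J2}
[B-\mathcal J^2B]\le(1+2C_\kappa^2)[B-\mathcal JB]\to0 .
\end{equation}

Each application of $\mathcal J$ improves the norm in which the matrix is bounded. First, for vectors $x$ and $y$,
\[
|x^\top\Phi(F)y|=\big|\big\langle F,(M\diag(x)M)\circ(M\diag(y)M)\big\rangle\big|\le\max_{a,b}|F_{ab}|\,\|x\|\|y\|,
\]
so $\|\mathcal JB\|_{op}\le2C_\kappa^2$. Second,
\[
|\Phi(F)_{ik}|\le\|F\|_{op}\sum_aM_{ai}^2M_{ak}^2=\|F\|_{op}(H^2)_{ik},
\]
so $\|\Phi(F)\|_\infty\le\|F\|_{op}$ and $\|\mathcal J^2B\|_\infty\le4C_\kappa^4$. We now rename $\mathcal J^2B/(4C_\kappa^4)$ as $B$. By \eqref{eq:dual}--\eqref{eq:J2}, the new symmetric matrices satisfy
\begin{equation}\label{eq:B}
\|B\|_\infty\le1,\qquad[\Psi(B)]\to0,\qquad\liminf\,\langle B,A\circ A\rangle>0 .
\end{equation}

\medskip\noindent\textbf{Step 3: The sparse part of $A$.}
Let $\Lim$ denote the limit of a bounded real sequence along a fixed free ultrafilter. On sequences $X$ of $n\times n$ matrices with bounded Frobenius norm, consider the semi-inner product $\Lim\langle X,Y\rangle$. Let $\mathcal H$ be the Hilbert space obtained by identifying null sequences with zero and completing. The maps $X\mapsto MX$ and $X\mapsto XM$ define orthogonal projections on $\mathcal H$.

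Call a sequence $X$ \emph{sparse} if there is a constant $D$, the same along the sequence, such that
\[
\text{each row and column of $X$ has at most $D$ nonzero entries},\quad\|X\|_F\le D,\quad\max_{i,j}|X_{ij}|\le D\sqrt\rho .
\]
The sparse sequences form a linear space. Let $\mathcal H_0$ be its closure in $\mathcal H$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal H_0$. Define positive self-adjoint contractions on $\mathcal H_0$ by
\[
\mathcal LX=\mathcal P(MX),\qquad\mathcal RX=\mathcal P(XM).
\]

For fixed $\delta>0$, let $M_\delta$ and $B_\delta$ keep the entries of $M$ and $B$ that exceed $\delta$ in absolute value, and set the others to zero. They have at most $\delta^{-2}$ and $\delta^{-1}$ nonzero entries per row, respectively. If $X$ and $Y$ are sparse with constant $D$, then $M_\delta X$ is sparse, and by Cauchy--Schwarz
\[
\|M_\delta X\|_F^2\le D\|X\|_F^2,\qquad
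|\langle(M-M_\delta)X,Y\rangle|\le\delta\sum_j\Big(\sum_i|X_{ij}|\Big)\Big(\sum_a|Y_{aj}|\Big)\le\delta D\|X\|_F\|Y\|_F .
\]
The same holds for multiplication on the right. Hence, for sparse $X$,
\begin{equation}\label{eq:weak}
M_\delta X\to\mathcal LX\quad\text{and}\quad XM_\delta\to\mathcal RX\qquad\text{weakly in $\mathcal H_0$ as }\delta\downarrow0 .
\end{equation}
In the identity $\langle M_\delta X,YM_{\delta'}\rangle_{\mathcal H}=\langle XM_{\delta'},M_\delta Y\rangle_{\mathcal H}$, let $\delta'\downarrow0$ and then $\delta\downarrow0$. This gives $\langle\mathcal LX,\mathcal RY\rangle_{\mathcal H}=\langle\mathcal RX,\mathcal LY\rangle_{\mathcal H}$ for sparse $X$ and $Y$. So $\mathcal L$ and $\mathcal R$ commute.

If $Y\in\mathcal H_0$ and $\mathcal LY=0$, then $\|MY\|_{\mathcal H}^2=\langle\mathcal LY,Y\rangle_{\mathcal H}=0$. Since $A=MA$, it follows that $\langle\mathcal PA,Y\rangle_{\mathcal H}=\langle A,MY\rangle_{\mathcal H}=0$. Thus $\mathcal PA$ is orthogonal to the kernel of $\mathcal L$, and likewise to that of $\mathcal R$. By the spectral theorem, as $\tau\downarrow0$, the images of $\mathcal PA$ under the contractions $\mathcal L(\mathcal L+\tau)^{-1}$ and $\mathcal R(\mathcal R+\tau)^{-1}$ converge to $\mathcal PA$. So does its image under their product. Because the operators commute,
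\begin{equation}\label{eq:range}
\mathcal PA\ \text{ lies in the closure of }\ \{\mathcal{RL}X:X\text{ sparse}\}.
\end{equation}

\medskip\noindent\textbf{Step 4: A form that vanishes on this closure.}
Define bilinear forms on $\mathcal H$ by
\[
\mathcal B_\delta(X,Y)=\Lim\sum_{a,b}(B_\delta)_{ab}\big(X_{aa}Y_{bb}+X_{ab}Y_{ab}+X_{ab}Y_{ba}\big).
\]
Their norms are at most three, because $\|B_\delta\|_\infty\le1$. We show that, for every sparse $X$,
\begin{equation}\label{eq:vanish}
\lim_{\delta\downarrow0}\mathcal B_\delta(\mathcal{RL}X,\mathcal{RL}X)=0 .
\end{equation}

Fix $X$, with constant $D$. Let $\mathbf i=(i,j,k,l,a,b,\pi)$ range over $[n]^6\times\{1,2,3\}$, where $\pi$ selects one of the three products in \eqref{eq:Psi}. Let $c(\mathbf i)$ be $X_{ij}X_{kl}B_{ab}$ times the selected product. Let $h(\mathbf i)$ be the smallest absolute value among $B_{ab}$ and the four entries of $M$ in that product.

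\emph{Step 4.1: Absolute summability.} Put $N=|M||X||M|$ and $x_a=\sum_{i,j}M_{ai}^2X_{ij}^2$, so that $\sum_ax_a\le D^2$. By Cauchy--Schwarz,
\[
N_{ab}^2\le x_a\sum_{(i,j):X_{ij}\ne0}M_{bj}^2\le Dx_a .
\]
Using $\|B\|_\infty\le1$, we obtain
\[
\sum_{\mathbf i}|c(\mathbf i)|=\sum_{a,b}|B_{ab}|\big(N_{aa}N_{bb}+N_{ab}^2+N_{ab}N_{ba}\big)\le3D^3 .
\]
So $\phi(\delta)=\Lim\sum_{h(\mathbf i)>\delta}|c(\mathbf i)|$ is bounded and monotone, and $\chi(\delta)=\phi(0+)-\phi(\delta)$ tends to zero as $\delta\downarrow0$. Let $\Sigma(\delta)=\Lim\sum_{h(\mathbf i)>\delta}c(\mathbf i)$. For any fixed $\delta'\in(0,\delta]$ and any sequence of index sets $\Theta$,
\begin{equation}\label{eq:sandwich}
\{h>\delta\}\subset\Theta\subset\{h>\delta'\}\quad\Longrightarrow\quad\Big|\Lim\sum_{\mathbf i\in\Theta}c(\mathbf i)-\Sigma(\delta)\Big|\le\chi(\delta).
\end{equation}

\emph{Step 4.2: Comparison with $\Sigma(\delta)$.} For $\delta_1,\dots,\delta_4\in(0,\delta]$, expanding the matrix products shows that
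\[
\mathcal B_\delta(M_{\delta_1}XM_{\delta_2},\,M_{\delta_3}XM_{\delta_4})=\Lim\sum_{\mathbf i\in\Theta}c(\mathbf i)
\]
for sets $\Theta$ as in \eqref{eq:sandwich}, with $\delta'=\min_r\delta_r$. Let $\delta_4,\delta_3,\delta_2,\delta_1$ tend to zero in that order. Bounded operators are weakly continuous, and a bounded bilinear form is weakly continuous in each argument separately. Hence \eqref{eq:weak} gives
\begin{equation}\label{eq:half}
|\mathcal B_\delta(\mathcal{RL}X,\mathcal{RL}X)-\Sigma(\delta)|\le\chi(\delta).
\end{equation}

\emph{Step 4.3: Bound on $\Sigma(\delta)$.} Let $E$ be the set of quadruples $(i,j,k,l)$ that occur in some $\mathbf i$ with $h(\mathbf i)>\delta$. The four indices of such a quadruple are within distance three of each other in the graph formed by the nonzero entries of $M_\delta$ and $B_\delta$. The degree of this graph is bounded in terms of $\delta$. So, once any one index is fixed, at most $D'$ quadruples of $E$ remain, where $D'$ depends only on $\delta$.

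Since $|X_{ij}X_{kl}|\le(X_{ij}^2+X_{kl}^2)/2\le D^2\rho$, the array $|X_{ij}X_{kl}|1_E/(D'D^2)$ is spread. By \eqref{eq:B},
\begin{equation}\label{eq:Esum}
\sum_{\mathbf i:\,(i,j,k,l)\in E}c(\mathbf i)=\sum_{(i,j,k,l)\in E}X_{ij}X_{kl}\Psi(B)_{ijkl}\to0 .
\end{equation}
Now fix $\delta'\in(0,\delta]$ and a quadruple, and consider $\sum_{a,b}|B_{ab}M_{ai}M_{aj}M_{bk}M_{bl}|$. The terms with $|B_{ab}|\le\delta'$ contribute at most $\delta'$. The terms with $|M_{ai}|\le\delta'$ contribute at most $\delta'\sum_b|M_{bk}M_{bl}|\sum_a|B_{ab}|\le\delta'$, and the same holds for each of the other three entries of $M$. The other two values of $\pi$ are treated in the same way. Therefore the terms of \eqref{eq:Esum} with $h(\mathbf i)\le\delta'$ contribute at most $15\delta'D'D^2$ in absolute value.

The remaining terms form a set $\Theta$ as in \eqref{eq:sandwich}. Thus $|\Sigma(\delta)|\le\chi(\delta)+15\delta'D'D^2$. Letting $\delta'\downarrow0$ and using \eqref{eq:half} gives $|\mathcal B_\delta(\mathcal{RL}X,\mathcal{RL}X)|\le2\chi(\delta)$, which proves \eqref{eq:vanish}.

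\medskip\noindent\textbf{Step 5: Conclusion.}
The forms $\mathcal B_\delta$ are uniformly bounded, so \eqref{eq:range} and \eqref{eq:vanish} imply that $\mathcal B_\delta(\mathcal PA,\mathcal PA)\to0$ as $\delta\downarrow0$.

Let $\mathcal G_\delta$ be the orthogonal projection on $\mathcal H$ that keeps the entries $(a,b)$ with $a=b$ or $|B_{ab}|>\delta$. It maps sparse sequences to sparse sequences, so it commutes with $\mathcal P$. Moreover, $\mathcal G_\delta A$ is sparse because $|A_{ab}|\le\sqrt\rho$. Hence $\mathcal G_\delta\mathcal PA=\mathcal G_\delta A$. The form $\mathcal B_\delta$ depends on its arguments only through $\mathcal G_\delta$, and $A$ is symmetric with zero diagonal, so
\[
\mathcal B_\delta(\mathcal PA,\mathcal PA)=\mathcal B_\delta(A,A)=2\Lim\langle B_\delta,A\circ A\rangle .
\]
Finally, $|\langle B-B_\delta,A\circ A\rangle|\le\delta$. Letting $\delta\downarrow0$ gives $\Lim\langle B,A\circ A\rangle=0$, which contradicts \eqref{eq:B}.

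The last claim of the theorem follows because $L_n\to\infty$ when $\rho_n\to0$. \qed

\section{Proof of Theorem \ref{thm:boot}}

We may assume $r_n\le1$, which implies $\vartheta_n\le1$. Let $d_n^*$ be the supremum in the theorem, and let
\[
\delta_n=\|\Omega(\hat\sigma^2-\sigma^2)\|_{op}+|\widehat V-V| .
\]
By Jensen's inequality, it suffices to show that
\begin{equation}\label{eq:two}
\E\delta_n\le Cr_n\qquad\text{and}\qquad d_n^*\le C\delta_n^{1/20}.
\end{equation}

\medskip\noindent\textbf{Step 1: Bound on $\E\delta_n$.}
Lemma \ref{lem:op} bounds the first term of $\delta_n$. For the second,
\[
|\widehat V-V|\le|f_{T_n}(e)-V|+(V-\overline V)_+ ,
\]
and $\E|f_{T_n}(e)-V|\le Cr_n$ by \eqref{eq:mean} and Lemma \ref{lem:quartic}.

Next, $\overline V=f_{\bar T}(e)$ for some $\bar T\in\mathcal T(C_\kappa^2)$. With $u=M\eps$ and $i\ne j$,
\[
\E[u_iu_j\eps_i\eps_j]=(M_{ii}M_{jj}+M_{ij}^2)\sigma_i^2\sigma_j^2 .
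\]
Cauchy--Schwarz gives $\E u_i^2u_j^2\ge M_{ii}^2M_{jj}^2\sigma_i^2\sigma_j^2$, so $\E f_{\bar T}(u)\ge V$. By Lemma \ref{lem:quartic}, $\E(V-\overline V)_+\le C\vartheta_n^\zeta$. This proves the first part of \eqref{eq:two}.

\medskip\noindent\textbf{Step 2: Eigenvalues.}
For the second part we may assume $\delta_n\le1$. For positive semidefinite $\Omega$, let $\omega(\Omega)$ be the vector of eigenvalues of $\Omega^{1/2}J\Omega^{1/2}$ in decreasing order. For $s\ge0$, the matrix $\diag(s)^{1/2}A\diag(s)^{1/2}$ has the same characteristic polynomial as $J\Omega(s)$, so its eigenvalues are $\omega(\Omega(s))$. It has trace zero and squared Frobenius norm $V(s)$. Hence
\begin{equation}\label{eq:law}
\sum_{i\ne j}A_{ij}(s_is_j)^{1/2}g_ig_j\overset d=\sum_k\omega_k(\Omega(s))(g_k^2-1),\qquad\sum_k\omega_k(\Omega(s))^2=V(s).
\end{equation}
Write $\Omega_0=\Omega(\sigma^2)$ and $\omega_k=\omega_k(\Omega_0)$, and note that $\|\Omega_0\|_{op}\le C$. Positive semidefinite matrices satisfy $\|\Omega^{1/2}-\Omega_0^{1/2}\|_{op}\le\|\Omega-\Omega_0\|_{op}^{1/2}$ (Bhatia, 1997, Theorem X.1.1). With Weyl's inequality, this shows that
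\begin{equation}\label{eq:weyl}
\|\Omega-\Omega_0\|_{op}\le C\delta_n\quad\Longrightarrow\quad\max_k|\omega_k(\Omega)-\omega_k|\le C\delta_n^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 3: The wild version.}
At $s=\sigma^2$, the criterion in \eqref{eq:shat} is at most $C\delta_n$, because $V\ge\underline c^2$. The same bound then holds at $\hat s$. Hence $\|\Omega(\hat s)-\Omega_0\|_{op}\le C\delta_n$ and $|V(\hat s)-V|\le C\delta_n$. Now \eqref{eq:law}, \eqref{eq:weyl} and Lemma \ref{lem:comp} give $d_n^*\le C\delta_n^{1/20}$.

\medskip\noindent\textbf{Step 4: The spectral version.}
The eigenvalues of $\Omega(\hat\sigma^2)$ are at least $-\delta_n$, so $\|\widehat\Omega-\Omega_0\|_{op}\le2\delta_n$. By \eqref{eq:weyl}, $x=\max_k|\hat\omega_k-\omega_k|$ is at most $C\delta_n^{1/2}$. For $t=x+\delta_n^{1/2}$,
\[
\sum_k(|\hat\omega_k|-t)_+^2\le\sum_k(|\omega_k|-\delta_n^{1/2})_+^2\le(V-\delta_n)_+\le\widehat V .
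\]
The middle inequality holds because each nonzero summand is at most $\omega_k^2-\delta_n$. Thus $\hat t\le t$ and $\max_k|\tilde\omega_k-\omega_k|\le C\delta_n^{1/2}$. Lemma \ref{lem:comp}, with $v=\widehat V-\sum_k\tilde\omega_k^2$, again gives $d_n^*\le C\delta_n^{1/20}$. \qed

\section{Proof of Theorem \ref{thm:size}}

Under the null, $\vartheta_n=\rho_n$, so $L_n\vartheta_n^\zeta\to0$. Also $\nu_n\to0$ by Theorem \ref{thm:loc}. Hence $r_n\to0$, and bootstrap consistency follows from Theorems \ref{thm:stat} and \ref{thm:boot}.

For the size bound, assume $r_n\le1$. Let $F_0$ be the distribution function of $Q_0$, which is continuous. The definition of a quantile then gives
\begin{equation}\label{eq:quant}
|F_0(\widehat{\mathcal C}_\alpha^*)-(1-\alpha)|\le d_n^* .
\end{equation}
By \eqref{eq:two} and Markov's inequality, the event $\{\delta_n\le r_n^{20/21}\}$ has probability at least $1-Cr_n^{1/21}$. On this event, $d_n^*\le x_n$ with $x_n=Cr_n^{1/21}$, and so
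\[
F_0(\widehat Q)>1-\alpha+x_n\quad\Longrightarrow\quad\widehat Q>\widehat{\mathcal C}_\alpha^*\quad\Longrightarrow\quad F_0(\widehat Q)\ge1-\alpha-x_n .
\]
The variable $F_0(Q_0)$ is uniform. By Theorem \ref{thm:stat}, the first and last events have probabilities within $x_n+C\rho_n^{1/16}$ of $\alpha$. Since $\rho_n^{1/16}\le r_n$, the bound follows. \qed

\section{Proof of Theorem \ref{thm:power}}

\noindent\textbf{Part 1.} Here $\vartheta_n=O(\rho_n^{c'})$ for some $c'>0$, so $r_n\to0$. Fix $0<\tau<\min(\alpha,1-\alpha)/2$, and put $x=\mathcal C_{\alpha+\tau}$ and $y=\mathcal C_{\alpha-\tau}$. By Theorem \ref{thm:boot} and \eqref{eq:quant}, $\widehat{\mathcal C}^*_\alpha\in[x,y]$ with probability tending to one. Also $\mathcal C_\alpha\in[x,y]$.

Let $\varphi$ equal zero up to $x$, equal one from $y$ on, and be linear in between. The gradient of $Q_0$ with respect to $g$ satisfies $\E\|\nabla Q_0\|^4\le C$. The Gaussian Poincar\'e inequality and Cauchy--Schwarz give
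\[
\frac{\alpha(1-\alpha)}4\le\Var\varphi(Q_0)\le\frac{\E\big[\|\nabla Q_0\|^21\{x<Q_0<y\}\big]}{(y-x)^2}\le\frac{C\tau^{1/2}}{(y-x)^2}.
\]
So $y-x\to0$ as $\tau\downarrow0$, uniformly in $n$. This proves $\widehat{\mathcal C}_\alpha^*-\mathcal C_\alpha=o_P(1)$. Since $\Var Q\ge2\underline c^2$, the second claim follows from Theorem \ref{thm:stat} and \eqref{eq:CW} below.

\medskip\noindent\textbf{Part 2.} Now $\max_i\E e_i^4=O(1)$, so $\widehat V\le\overline V=O_P(1)$. Moreover $\max_i\E(\hat\sigma_i^2)^2=O(1)$, and \eqref{eq:OmegaF} below gives $\|\Omega(\hat\sigma^2)\|_{op}=O_P(1)$. Comparing $\hat s$ with $s=0$ in \eqref{eq:shat},
\[
V(\hat s)^{1/2}\le2\widehat V^{1/2}+\|\Omega(\hat\sigma^2)\|_{op}=O_P(1).
\]
Given the data, $\widehat Q^*$ has mean zero and variance $2V(\hat s)$ or $2\widehat V$. Chebyshev's inequality yields $\widehat{\mathcal C}_\alpha^*=O_P(1)$. The result follows because $\widehat Q=\mu^\top A\mu+O_P(1+\|A\mu\|)$. \qed

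\section{Proof of Theorem \ref{thm:sharp}}

\noindent\textbf{Step 1: The design.} Let $n=2N$, and index the observations by $(m,1)$ and $(m,2)$ for $m\in[N]$. Let the columns of $W$ be a basis for the vectors that are constant within pairs and sum to zero. Then $P_{W,ii}=1/2-1/n$, the matrix $H$ is invertible by \eqref{eq:varah}, and $M$ has rank $N+1$.

The instruments $z_1$ and $z_2$ are $N^{-1/2}$ times the indicators of the first and second members of the pairs. They are orthonormal and orthogonal to $W$. The vector $p$ is constant, and every row of $H$ sums to $(N+1)/(2N)$. Hence, for every $\lambda$,
\[
A=\Big(2-\frac4{N+1}\Big)^{-1/2}\Big(z_1z_1^\top+z_2z_2^\top-\frac2{N+1}M\Big),
\]
and $\rho_n=1/n$ by symmetry.

Let $\eps_{m1}\sim\mathcal N(0,1+\theta)$ and $\eps_{m2}\sim\mathcal N(0,1-\theta)$, where $\theta\in\{0,1/2\}$. Let $\widetilde X$ be independent of $\eps$, with a fixed law. The quantity $\eps^\top M\eps$ is the sum of $N+1$ squared standard normal variables, $N$ of which are independent, so $\eps^\top M\eps/(N+1)\to1$ in probability. Therefore
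\[
\widehat Q\rightsquigarrow\{(1+\theta)(g_1^2-1)+(1-\theta)(g_2^2-1)\}/\sqrt2 .
\]
The two limit laws are continuous and have different variances. Hence the two distribution functions $F_{n,0}$ and $F_{n,1/2}$, which do not depend on $\Gamma$, are at Kolmogorov distance at least some $d_0>0$ for large $n$.

\medskip\noindent\textbf{Step 2: The two values of $\theta$ cannot be distinguished consistently.} Let $y=\widetilde Y-\widetilde X\beta_0$, and let $O$ be an $N\times N$ orthogonal matrix with constant first row. Put
\[
u=O(y_{\cdot1}-y_{\cdot2})/\sqrt2,\qquad w=O(y_{\cdot1}+y_{\cdot2})/\sqrt2 .
\]
The pairs $(u_m,w_m)$ are independent and normal, with unit variances and correlation $\theta$. The means of all $u_m$ and of $w_1$ are zero. As $\Gamma$ varies, the means of $w_2,\dots,w_N$ are unrestricted.

Give these means independent $\mathcal N(0,\tau^2)$ priors. In the resulting mixture, the pairs with $m\ge2$ have variances $(1,1+\tau^2)$ and correlation $\theta/\sqrt{1+\tau^2}$. Let $\tau\to\infty$ with $N$ fixed. The total variation distance between the two mixtures then tends to the distance between the two laws of $(u_1,w_1)$, which is a constant $t_0<1$. So, for every test between the two values of $\theta$, the larger of the two worst-case error probabilities is at least $(1-t_0)/2$.

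Apply this to the test that selects whichever of $F_{n,0}$ and $F_{n,1/2}$ is closer to $\widehat F_n$. When it errs, $\sup_y|\widehat F_n(y)-F_n(y)|\ge d_0/2$. The theorem follows with $c=\min(d_0,1-t_0)/2$. \qed

\section{Additional Lemmas}

We use the inequality of Carbery and Wright (2001, Theorem 8) in the following form. If $f$ is a nonconstant polynomial of degree at most two in independent standard normal variables, then for all $x>0$, with a universal constant,
\begin{equation}\label{eq:CW}
\sup_y\Pb(|f-y|\le x)\le Cx^{1/2}(\Var f)^{-1/4}.
\end{equation}

\begin{lem}\label{lem:quartic}
Let Assumption \ref{ass} hold and $\vartheta_n\le1$. For $T\in\mathcal T(L)$,
\[
\E|f_T(e)-\E f_T(M\eps)|\le CL\vartheta_n^\zeta .
\]
\end{lem}

\begin{proof}
For a random vector $x$, let $\|x\|_T=(\sum_it_i\E x_i^4)^{1/4}$. Changing one factor at a time and applying H\"older's inequality with weights $|T_{ijkl}|$,
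\begin{equation}\label{eq:holder}
\E|f_T(x)-f_T(y)|\le4\|x-y\|_T\max(\|x\|_T,\|y\|_T)^3 .
\end{equation}
Let $\tau=\rho_n^{-1/16}$, and let $\eps_i'$ be $\eps_i1\{|\eps_i|\le\tau\}$ minus its mean. Put $u=M\eps$ and $u'=M\eps'$. If $x$ has independent centered entries, then $\E(Mx)_i^4\le3\max_a\E x_a^4$. Hence
\[
\|u\|_T^4+\|u'\|_T^4\le CL,\qquad\|u-u'\|_T^4\le CL\tau^{4-q},\qquad\|\mu\|_T^4\le L\vartheta_n .
\]
By \eqref{eq:holder}, $\E|f_T(e)-f_T(u)|\le CL\vartheta_n^{1/4}$ and $\E|f_T(u)-f_T(u')|\le CL\rho_n^\zeta$.

It remains to bound the variance of $f_T(u')$. Replacing $\eps_a'$ by an independent copy adds $\xi m_a$ to $u'$, where $m_a$ is the $a$th column of $M$ and $|\xi|\le4\tau$. The change in $f_T$ is $\sum_{r=1}^4\binom4r\xi^rT_{a,r}$, where $T_{a,r}$ is $T$ contracted with $r$ copies of $m_a$ and $4-r$ copies of $u'$. By Hoeffding's inequality, $\E(u_j')^6\le C\tau^6$.

For $r=1$, we have $T_{a,1}=(Mw)_a$ with $w_i=\sum_{j,k,l}T_{ijkl}u_j'u_k'u_l'$. Thus $\sum_a\E T_{a,1}^2\le\E\|w\|^2\le C\tau^6\|t\|^2$. For $r\ge2$,
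\[
(\E T_{a,r}^2)^{1/2}\le C\tau^{4-r}\sum_{i,j,k,l}|T_{ijkl}||M_{ai}M_{aj}|\le C\tau^{4-r}(Ht)_a ,
\]
and $\|Ht\|\le\|t\|$. The Efron--Stein inequality now gives
\[
\Var f_T(u')\le C\tau^8\|t\|^2\le C\tau^8L^2\rho_n=CL^2\rho_n^{1/2}.
\]
Since $\zeta\le1/16$, the three bounds together prove the lemma.
\end{proof}

\begin{lem}\label{lem:op}
Let Assumption \ref{ass} hold and $\vartheta_n\le1$. Then $\E\|\Omega(\hat\sigma^2-\sigma^2)\|_{op}\le C\vartheta_n^\zeta$.
\end{lem}

\begin{proof}
The numbers $(A^2)_{ii}=\sum_jS_{ij}^2$ are at most $\rho_n$ and sum to one. For any vector $x$,
\begin{equation}\label{eq:OmegaF}
\|\Omega(x)\|_F^2=x^\top(S\circ S)x\le\sum_i(A^2)_{ii}x_i^2 .
\end{equation}
With $u=M\eps$, write $\hat\sigma^2-\sigma^2=\xi+\kappa(2\mu\circ u+\mu\circ\mu)$, where $\xi=\kappa(u\circ u)-\sigma^2$ has mean zero. By \eqref{eq:OmegaF}, the second summand contributes at most $C\vartheta_n^{1/2}$.

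For nonrandom $x$, the variable $x^\top\xi$ is the centered quadratic form in $\eps$ with matrix $M\diag(\kappa x)M$. The squared Frobenius norm of this matrix is $x^\top\kappa x$, so $\|\E\xi\xi^\top\|_{op}\le C$. The Marcinkiewicz--Zygmund inequality gives $\E|u_i|^q\le C$, and hence $\E|\xi_i|^{q/2}\le C$ by Assumption \ref{ass}.3.

Let $F$ be the projection onto the eigenvectors of $S$ whose eigenvalues exceed $\theta=\rho_n^{1/4}$, and put $S_1=FS$. Then $0\preceq S_1\preceq A^2/\theta$, and $S_1\circ S_1$ is positive semidefinite. Therefore
\[
\E\|F\Omega(\xi)F\|_F^2=\E\,\xi^\top(S_1\circ S_1)\xi\le C\sum_i(S_1)_{ii}^2\le C\rho_n/\theta^2 .
\]
Let $\tau=\rho_n^{-1/16}$ and $\xi_i''=\xi_i1\{|\xi_i|>\tau\}$. Since $\|(I_n-F)S^{1/2}\|_{op}\le\theta^{1/2}$ and $\|S\|_{op}\le1$,
\[
\|\Omega(\xi)-F\Omega(\xi)F\|_{op}\le2\|(I_n-F)\Omega(\xi)\|_{op}\le2\theta^{1/2}\tau+2\|\Omega(\xi'')\|_F .
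\]
By \eqref{eq:OmegaF}, $\E\|\Omega(\xi'')\|_F^2\le C\tau^{2-q/2}$. Altogether, $\E\|\Omega(\xi)\|_{op}\le C(\rho_n^{1/4}+\rho_n^{1/16}+\rho_n^\zeta)$.
\end{proof}

\begin{lem}\label{lem:comp}
Let $\omega,\omega'\in\mathbb R^n$ and $v\ge0$, with $\sum_k\omega_k^2=V\in[\underline c^2,C]$. Suppose that $\max_k|\omega_k-\omega_k'|\le\delta$ and $|\sum_k\omega_k'^2+v-V|\le\delta$. Then the Kolmogorov distance between
\[
U=\sum_k\omega_k(g_k^2-1)\qquad\text{and}\qquad U'=\sum_k\omega_k'(g_k^2-1)+\sqrt{2v}\,g_0
\]
is at most $C\delta^{1/10}$.
\end{lem}

\begin{proof}
We may assume $0<\delta\le1$. The logarithm of the characteristic function of $g_1^2-1$ is $-t^2+\ell(t)$, where $\ell(t)=t^2-\mathrm it-\frac12\log(1-2\mathrm it)$. We have $|\ell'(t)|=4t^2/|1-2\mathrm it|\le4t^2$. Consequently
\[
|\E e^{\mathrm itU}-\E e^{\mathrm itU'}|\le\delta t^2+4\delta|t|^3\sum_k(\omega_k^2+\omega_k'^2)\le C\delta(t^2+|t|^3).
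\]
Add an independent $\mathcal N(0,h^2)$ variable, with $h\le1$, to both $U$ and $U'$. By Fourier inversion, the resulting distribution functions differ by at most $C\delta h^{-3}$. For $x>0$, Chebyshev's inequality and \eqref{eq:CW} then give
\[
\Pb(U'\le y)\le\Pb(U\le y+2x)+\frac{2h^2}{x^2}+\frac{C\delta}{h^3}\le\Pb(U\le y)+C\Big(x^{1/2}+\frac{h^2}{x^2}+\frac\delta{h^3}\Big).
\]
The lower bound is proved in the same way. Take $h=\delta^{1/4}$ and $x=\delta^{1/5}$.
\end{proof}

\begin{lem}\label{lem:gauss}
Let the rows of $W$ be i.i.d.\ centered normal with a nonsingular covariance matrix, and let $d_w/n\to\gamma\in(0,1)$. Then there is a constant $C_\gamma$ such that, with probability tending to one, $H$ is invertible and $\|\kappa\|_\infty\le C_\gamma$.
\end{lem}

\begin{proof}
The law of $M$ is invariant under orthogonal conjugation. Each $M_{ii}$ has a beta law with mean $1-d_w/n$ and fourth central moment $O(n^{-2})$, so $\max_i|M_{ii}-(1-\gamma)|=o_P(1)$. The vector $(M_{ij})_{j\ne i}$ is rotation invariant and has length at most one. Its direction is distributed as $g/\|g\|$ with $g$ standard normal in $\mathbb R^{n-1}$. It follows that $nM_{12}^2$ has bounded moments of every order. Each of the events $\{\sum_jg_j^4>4n\}$ and $\{\|g\|^2<n/2\}$ has probability $O(n^{-2})$, so with probability tending to one
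\begin{equation}\label{eq:fourth}
\max_i\sum_{j\ne i}M_{ij}^4\le16/n .
\end{equation}

Put $v=\gamma(1-\gamma)$. Let $N_{ij}=M_{ij}^2-v/n$ for $i\ne j$, and $N_{ii}=0$. Each $n(N^2)_{ij}$ has bounded moments of every order. The matrix $(M_{jk})_{j\ge3,\,k\le2}$ is invariant in law under rotations on the left. Since $M^2=M$, its Gram matrix tends to $vI_2$ in probability. It is therefore distributed as $G\Lambda$, where $G$ has i.i.d.\ standard normal entries and the $2\times2$ matrix $\sqrt n\Lambda$ tends to $\sqrt vI_2$ in probability. By the law of large numbers,
\[
n(N^2)_{12}=\frac1n\sum_{j\ge3}(nM_{1j}^2-v)(nM_{2j}^2-v)\to v^2\,\E(g_1^2-1)(g_2^2-1)=0
\]
in probability, and hence in mean square. Thus
\[
\E\|N\|_{op}^4\le\E\|N^2\|_F^2\le n\E(N^2)_{11}^2+n^2\E(N^2)_{12}^2\to0 .
\]
Because $H=\diag(M_{11}^2,\dots,M_{nn}^2)+(v/n)(\mathbf 1\mathbf 1^\top-I_n)+N$, the smallest eigenvalue of $H$ is at least $(1-\gamma)^2-o_P(1)$.

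Finally, let $\max_i|y_i|\le1$ and $x=\kappa y$, so that $\|x\|\le\sqrt n\|\kappa\|_{op}$. The $i$th equation of $Hx=y$, together with \eqref{eq:fourth} and Cauchy--Schwarz, gives $M_{ii}^2|x_i|\le1+4\|\kappa\|_{op}$. This bounds $\|\kappa\|_\infty$.
\end{proof}

\end{document}
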